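\documentclass[12pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage[round]{natbib}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\X}{\bm{X}}
\newcommand{\V}{\bm{V}}
\newcommand{\x}{\bm{x}}
\newcommand{\z}{\bm{z}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bj}{\bm{j}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\si}{\sigma}
\newcommand{\ep}{\varepsilon}
\newcommand{\om}{\omega}
\allowdisplaybreaks

\begin{document}

\title{\bf Nonparametric volatility change detection\\ without smoothness assumptions}
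\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study tests for a change in the conditional variance function of a time series regression with
$d$ covariates, based on the sequential marked empirical process of Mohr and Neumeyer. Their
expansion of this process requires more than $5d/2+2$ derivatives of the regression function, the
volatility function and the covariate density. We show that, once an observable drift is
subtracted, the expansion holds for all measurable regression and volatility functions and all
covariate distributions. The data need superpolynomial strong mixing and slightly more than four
moments. The kernel estimators are unchanged and the sample is not split. The bandwidth conditions
$h_n\to0$ and $nh_n^d\to\infty$ are necessary and sufficient, and the drift cannot be omitted. We
obtain a consistent test which, for covariates without atoms, is asymptotically distribution-free
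in every dimension.
\end{abstract}

\section{Introduction}

This paper deals with the question whether the conditional variance of a time series, as a function
of covariates or lagged observations, stays the same over time. When neither the conditional mean
nor the conditional variance has a parametric form, both have to be estimated at rates slower than
$n^{-1/2}$. We ask how much regularity is needed for a CUSUM type test to behave as if these two
functions were known.

For ARCH and GARCH models, change point tests were given by \citet{KL} and \citet{KY}, among others.
In the nonparametric case \citet{CCZ} treated a change of scale with compactly supported covariates.
The work closest to ours is \citet{MNb}. Following their test for the regression function
\citep{MNa}, they combine cumulative sums with the marked empirical processes of \citet{Stute}.
Their Theorem 3.1 says that a process $\hat T_n$ built from kernel residuals and its counterpart
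$T_n$ built from the true innovations satisfy, uniformly in time $s$ and location $\z$,
\begin{equation}\label{MN}
\hat T_n(s,\z)=T_n(s,\z)-sT_n(1,\z)+o_P(1),
\end{equation}
and that $T_n$ has a Gaussian limit. With $d$ covariates, their assumptions require more than
$5d/2+2$ derivatives of the regression function, of the volatility function and of a strictly
positive covariate density. They also require more than $2d+4$ moments of the centered squared
innovations and undersmoothing with a kernel of order greater than $3d/2+1$ (see Remark
\ref{compare}). Threshold models and discrete covariates are thereby excluded, and so is every
nonnegative kernel. Subsequently \citet{MS} used processes of this kind to estimate a change point.
\citet{RPD} test for a change in the variance function by comparing kernel estimates from two
segments. They assume bounded covariates, independent of the error sequence, and four derivatives.

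We prove, for the same process $\hat T_n$, that
\begin{equation}\label{ours}
\hat T_n(s,\z)=T_n(s,\z)-sT_n(1,\z)+s\hat T_n(1,\z)+o_P(1)
\end{equation}
with no smoothness assumption and no condition on the distribution of the covariates. The additional
term is observable, so it can be subtracted. The expansion holds throughout this class of models if
and only if $h_n\to0$ and $nh_n^d\to\infty$. These are the classical conditions for universal
consistency of kernel regression \citep{DW,SS}, under which the estimators may converge arbitrarily
slowly. In contrast, \eqref{MN} already fails in a simple threshold model. To our knowledge
\eqref{ours} is the first expansion of this process that needs no rate of convergence.

The proof uses no entropy bound for the estimators. It rests on two facts. The estimators do not
depend on the order of the observations, and deleting a few observations has a small total effect
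on the residuals. After short gaps have been deleted, two stretches of the series can therefore be
interchanged, and this gives a symmetrization inequality which we iterate over several time scales.

Some of the ingredients have a history. Cancellation of estimation effects in change point
statistics was observed, in smooth models, by \citet{NVK} and \citet{SN}, and the proof of Lemma
B.3 in \citet{MNb} shows that under their assumptions the estimation effect is linear in $s$. Our
bound on the kernel weights is of the type introduced by \citet{Stone}. Stability of estimators was
used in place of sample splitting by \citet{CSA}; see \citet{Lunde}, \citet{CL} and \citet{ShSh}
for stability arguments with dependent data, and \citet{BKZ} for a multiscale argument for stable
algorithms. Here we need bounds that are uniform in $(s,\z)$, lose no logarithmic factor, and hold
under strong mixing, where whole blocks cannot be coupled with independent copies.

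Section \ref{sec:model} introduces the model and the statistic. Section \ref{sec:results} contains
the limit theorem, its sharpness and the consistency of the test. Section \ref{sec:remarks} comments
on the scope of the results. Assumptions and proofs are collected in the two appendices.

\section{The model and test statistic}\label{sec:model}

We observe $(Y_1,\X_1),\dots,(Y_n,\X_n)$ from a time series in $\R\times\R^d$ with
\begin{equation}\label{model}
Y_t=m(\X_t)+U_t,\qquad E[U_t|\X_t]=0,\qquad E[U_t^2|\X_t]=\si_t^2(\X_t),
\end{equation}
where $m$ and $\si_t$ are Borel functions. The covariate may contain lagged responses, so that
nonparametric AR-ARCH models are covered. Its distribution may be continuous, discrete or singular.
The hypothesis of interest is
\[H_0:\ \si_t^2(\cdot)=\si^2(\cdot),\quad t=1,\dots,n,\]
with $\si^2$ unknown. As in \citet{MNb}, the series is taken to be strictly stationary under $H_0$.

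With a kernel $K$ and a bandwidth $h_n$, the estimators are
\[\hat m_n(\x)=\frac{\sum_{j=1}^nK\big(\frac{\x-\X_j}{h_n}\big)Y_j}
{\sum_{j=1}^nK\big(\frac{\x-\X_j}{h_n}\big)},\qquad
\hat\si_n^2(\x)=\frac{\sum_{j=1}^nK\big(\frac{\x-\X_j}{h_n}\big)(Y_j-\hat m_n(\x))^2}
{\sum_{j=1}^nK\big(\frac{\x-\X_j}{h_n}\big)}.\]
Put $\xi_t=U_t^2-\si^2(\X_t)$ and $\hat\xi_t=(Y_t-\hat m_n(\X_t))^2-\hat\si_n^2(\X_t)$. Let $\om_n$
be the indicator of the cube $\bm J_n$ in assumption \textbf{(J)}, and fix a Borel map
$\Lambda:\R^d\to\R^e$. For $s\in[0,1]$ and $\z\in\R^e$ define
\[\hat T_n(s,\z)=\frac1{\sqrt n}\sum_{t=1}^{\lfloor ns\rfloor}\hat\xi_t\,\om_n(\X_t)
I\{\Lambda(\X_t)\le\z\},\qquad
T_n(s,\z)=\frac1{\sqrt n}\sum_{t=1}^{\lfloor ns\rfloor}\xi_tI\{\Lambda(\X_t)\le\z\}.\]
When $\Lambda$ is the identity these are the processes of \citet{MNb}. We use the tied-down process
and its supremum,
\[\tilde T_n(s,\z)=\hat T_n(s,\z)-s\hat T_n(1,\z),\qquad
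\tilde T_{n1}=\sup_{s\in[0,1]}\sup_{\z\in\R^e}|\tilde T_n(s,\z)|.\]
The reason for tying down is simple. If the estimators were replaced by fixed but wrong functions,
the summands would be stationary, and their bias would accumulate linearly in $s$. The difficulty is
that the estimators are computed from the same dependent data and need not lie in any small class
of functions.

\begin{Remark}\label{Lambda}
The map $\Lambda$ allows a one-dimensional index without loss of information, in the spirit of the
scanning families of \citet{Khm}. Let $\beta_k(x)$ be the $k$th binary digit of $1/(1+\exp(-x))$.
Then
\[\Lambda(\x)=\sum_{k\ge1}\sum_{i=1}^d3^{-d(k-1)-i}\beta_k(x_i)\]
is a Borel injection of $\R^d$ into $\R$. Only the ranks of the $\Lambda(\X_t)$ enter
$\tilde T_{n1}$.
\end{Remark}

\section{Asymptotic results}\label{sec:results}

The assumptions are stated in appendix A. For the data they amount to a mixing rate, a moment of
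order greater than four and, in part (ii) below, a martingale difference property. Part (i) is the
main result of the paper.

\begin{Theorem}\label{main}
Suppose that $H_0$ and \textbf{(G)}, \textbf{(M)}, \textbf{(J)}, \textbf{(K)}, \textbf{(B)} hold.

{\bf (i)} Uniformly in $s\in[0,1]$ and $\z\in\R^e$,
\[\hat T_n(s,\z)-s\hat T_n(1,\z)=T_n(s,\z)-sT_n(1,\z)+o_P(1).\]

{\bf (ii)} If also \textbf{($\bm\xi$)} holds, then $T_n$ converges weakly in
$\ell^\infty([0,1]\times\R^e)$ to a centered Gaussian process with covariance function
$(s_1\wedge s_2)\Sigma(\z_1\wedge\z_2)$, where $\Sigma(\z)=E[\xi_1^2I\{\Lambda(\X_1)\le\z\}]$.
\end{Theorem}

In particular, under these assumptions \eqref{MN} holds if and only if
$\sup_{\z}|\hat T_n(1,\z)|=o_P(1)$. For the test, put $\tau^2=E[\xi_1^2]$ and
$\hat\tau_n^2=n^{-1}\sum_{t=1}^n\hat\xi_t^2\om_n(\X_t)$. Let $T=\sup_{s,u\in[0,1]}|K_0(s,u)|$, where
$K_0$ is the Kiefer--M\"uller process, with covariance function
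$(s_1\wedge s_2-s_1s_2)(u_1\wedge u_2)$.

\begin{Corollary}\label{cor}
Under all assumptions of Theorem \ref{main}, $\tilde T_n$ converges weakly to a centered Gaussian
process with covariance function $(s_1\wedge s_2-s_1s_2)\Sigma(\z_1\wedge\z_2)$, and
$\hat\tau_n\to\tau$ in probability. If $e=1$ and $\tau>0$, the limit law of
$\tilde T_{n1}/\hat\tau_n$ is stochastically dominated by that of $T$. The two are equal if
$\Lambda(\X_1)$ has no atoms.
\end{Corollary}

With $\Lambda$ from Remark \ref{Lambda}, one may thus compare $\tilde T_{n1}/\hat\tau_n$ with the
quantiles of $T$, whatever the value of $d$. The next theorem shows that the bandwidth condition
cannot be weakened and that the drift cannot be dropped.

\begin{Theorem}\label{sharp}
Assume \textbf{(J)} and \textbf{(K)} with $K\ge0$, and let $\Lambda$ be the identity.

{\bf (i)} If the sequence $h_n>0$ violates \textbf{(B)}, then the expansion in Theorem
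\ref{main}(i) fails for some i.i.d.\ sequence $(Y_t,\X_t)$ with all moments finite.

{\bf (ii)} Let the data be i.i.d., with $\X_t$ uniform on $[0,1]^d$ and
$Y_t=I\{X_{t1}>1/2\}\ep_t$. Here $\ep_t$ is centered and independent of $\X_t$, and $|\ep_t|$ is
bounded and bounded away from zero. Assume \textbf{(B)} and, if $d=1$, also $nh_n^2\to\infty$. Then
$\hat T_n(1,\z_0)\to-\infty$ in probability for $\z_0=(1/2,1,\dots,1)$.
\end{Theorem}

In the model of part (ii) the null hypothesis is true and Corollary \ref{cor} applies, but the
statistic $\sup|\hat T_n|$ diverges. For $d\ge2$ this happens for every bandwidth sequence allowed
by \textbf{(B)}.

Tying down does not destroy consistency. Consider a triangular array $(Y_{n,t},\X_{n,t})$ with a
change at $\lfloor ns_0\rfloor$, as specified in assumption \textbf{(A)}. The two regimes have
variance functions $\si_{(1)}^2,\si_{(2)}^2$ and covariate distributions $\mu_1,\mu_2$. Put
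$\bar\mu=s_0\mu_1+(1-s_0)\mu_2$ and $p=s_0\,d\mu_1/d\bar\mu$.

\begin{Theorem}\label{alt}
Under \textbf{(A)}, \textbf{(J)}, \textbf{(K)} and \textbf{(B)} we have $\hat\tau_n=O_P(1)$ and, for
every $\z$,
\[n^{-1/2}\tilde T_n(s_0,\z)\overset{P}{\longrightarrow}
\int_{\{\Lambda\le\z\}}\big(\si_{(1)}^2-\si_{(2)}^2\big)\,p(1-p)\,d\bar\mu.\]
If $\Lambda$ is injective and $\bar\mu(\si_{(1)}^2\ne\si_{(2)}^2,\ 0<p<1)>0$, then
$\tilde T_{n1}/\hat\tau_n\to\infty$ in probability.
\end{Theorem}

\begin{Remark}
The remainder in Theorem \ref{main}(i) is a function of the observations, so it is also $o_P(1)$
under every contiguous sequence of alternatives. Against such alternatives the test therefore has
the same limiting behavior as the infeasible test that uses the null functions $m$ and $\si^2$.
\end{Remark}

\section{Concluding remarks}\label{sec:remarks}

Smoothness, undersmoothing and higher order kernels are needed only to control the end point
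$\hat T_n(1,\cdot)$, and a change point test can do without it. The same is true for the regression
function. If the function $\psi$ in \eqref{psi} is replaced by $y-y'$, and $|y|$ is truncated
instead of $y^2$, the proof gives Theorem \ref{main}(i) for the process of \citet{MNa}, with marks
$Y_t-\hat m_n(\X_t)$. In that case $E|Y_1|^b<\infty$ for some $b>2$ suffices.

Our results are limit theorems for each fixed model and for deterministic bandwidths. We do not
claim uniformity over all measurable $m$ and $\si$, and we have not examined finite sample behavior.
Stationarity of the covariates under $H_0$ is used in an essential way when stretches of data are
interchanged.

\appendix

\section{Assumptions}

\begin{enumerate}
\item[\textbf{(G)}] The sequence $(Y_t,\X_t)_{t\in\Z}$ is strictly stationary, and its strong mixing
coefficients satisfy $\alpha(k)=O(k^{-a})$ for every $a>0$.
\item[\textbf{(M)}] $E|Y_1|^{2b}<\infty$ for some $b>2$.
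\item[\textbf{($\bm\xi$)}] $E[\xi_t\,|\,U_{j-1},\X_j:j\le t]=0$ almost surely.
\item[\textbf{(J)}] $\bm J_n=[-c_n,c_n]^d$, where $c_n\to\infty$ at most polynomially fast in $n$.
\item[\textbf{(K)}] $K$ is Lipschitz continuous with compact support and $K(0)>0$. Write
$K_{tj}=K((\X_t-\X_j)/h_n)$. For some $\lambda\in(0,1]$ the probability of the event
\[\Omega_n=\Big\{\sum_{j=1}^nK_{tj}\ge\lambda\sum_{j=1}^n|K_{tj}|
\text{ for all }t\le n\text{ with }\X_t\in\bm J_n\Big\}\]
tends to one. (This is automatic if $K\ge0$.)
\item[\textbf{(B)}] $h_n\to0$ and $nh_n^d\to\infty$.
\item[\textbf{(A)}] The strong mixing coefficients of all rows of the array are bounded by one
summable sequence, and $\sup_{n,t}E|Y_{n,t}|^{2b}<\infty$ for some $b>2$. For some $s_0\in(0,1)$,
the averages of the laws of $(Y_{n,t},\X_{n,t})$ over $t\le ns_0$ and over $t>ns_0$ converge in
total variation to $P_1$ and $P_2$. The law $P_i$ has covariate distribution $\mu_i$, regression
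function $m$ and variance function $\si_{(i)}^2$.
\end{enumerate}

\begin{Remark}\label{compare}
Each of \textbf{(G)}, \textbf{(M)}, \textbf{($\bm\xi$)}, \textbf{(J)} and \textbf{(B)} follows from
the assumptions of \citet{MNb}. They use a kernel of order $r$ and derivatives up to order $l+1+r$.
Their conditions (B1) and (B2) imply $l\ge d$, $nh_n^{d+2l+2}\to\infty$ and $nh_n^{2r}\to0$. Hence
$r>3d/2+1$ and $l+1+r>5d/2+2$. In particular $r\ge3$, so their kernel must take negative values.
\end{Remark}

\begin{Remark}
For kernels with negative values, the condition on $\Omega_n$ prevents cancellation in the
denominators. It holds if, for some function $f$ and with probability tending to one, the kernel
density estimator with kernel $K$ is at least $f/2$ on $\bm J_n$ and the one with kernel $|K|$ is at
most a constant times $f$. We do not claim that \textbf{(K)} follows from the assumptions of
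\citet{MNb}. If $\X_1$ has a finite moment of some positive order, then \textbf{(J)} allows cubes
that contain all observations with probability tending to one. For $K\ge0$ the weight $\om_n$ can
then be omitted.
\end{Remark}

\section{Proofs}

Throughout, $n$ is large, $h=h_n$ and $[n]=\{1,\dots,n\}$. Constants $C$ may depend on $d$, $e$, the
quantities in the assumptions and exponents called $a$, $\ep$, $\eta$. They do not depend on $n$ or
on the functions, intervals and partitions in Lemmas \ref{delete}--\ref{oracle}. A bound containing
the exponent $a$ is asserted for every fixed $a>0$.

We use two standard facts \citep[see][]{Bradley}. First, complex random variables bounded by one
that depend on the past up to time $t$ and on the future from time $t+k$, respectively, have
covariance at most $16\alpha(k)$ in modulus. Second, the mixing coefficients of a pair of
independent sequences are at most the sums of the individual coefficients.

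Apply the distributional transform \citep{Rue} to each coordinate of $\Lambda(\X_t)$, using
auxiliary i.i.d.\ uniform variables. This gives vectors $\V_t\in(0,1]^e$ with uniform marginals such
that, almost surely, $I\{\Lambda(\X_t)\le\z\}=I\{\V_t\le\bu(\z)\}$ for all $\z$. Here $\bu(\z)$ is
the vector of marginal distribution functions. The sequence $Z_t=(Y_t,\X_t,\V_t)$ still satisfies
\textbf{(G)}. We write $\zeta=(y,\x,\bm v)$ for its values.

Normalize $K$ so that $|K|\le1$, and put $\kappa=K(0)$. Partition $\R^d$ into a grid of cubes $Q$,
called \emph{cells}, whose side is a fixed multiple of $h$. Choose the multiple so small that
$K_{tj}\ge\kappa/2$ whenever $\X_t$ and $\X_j$ share a cell. Let $Q_\nu$ be the cell $Q$ shifted by
$\nu\in\Z^d$ grid steps. There is a finite set $\cN$, depending only on $K$, such that $\X_t\in Q$
and $K_{tj}\ne0$ imply $\X_j\in Q_\nu$ for some $\nu\in\cN$.

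For $S\subset[n]$, $t,j\in S$ and a function $F(\zeta,\zeta',\zeta'')$ define
\begin{gather*}
w^S_{tj}=\frac{|K_{tj}|}{\sum_{i\in S}|K_{ti}|},\qquad
\tilde w^S_{tj}=\frac{K_{tj}}{\max\{\sum_{i\in S}K_{ti},\ \lambda\sum_{i\in S}|K_{ti}|\}},\\
\Gamma^S_t[F]=\om_n(\X_t)\sum_{i,j\in S}\tilde w^S_{ti}\tilde w^S_{tj}F(Z_t,Z_i,Z_j).
\end{gather*}
We omit $S$ when $S=[n]$, and $F$ when it is fixed. Note that
$|\tilde w^S_{tj}|\le w^S_{tj}/\lambda$ and $\sum_jw^S_{tj}=1$. On $\Omega_n$ the $\tilde w_{tj}$
with $\X_t\in\bm J_n$ are the Nadaraya--Watson weights. Hence, on $\Omega_n$,
\begin{equation}\label{psi}
\om_n(\X_t)\hat\xi_t=\Gamma_t[\psi],\qquad
\psi(\zeta,\zeta',\zeta'')=(y-y')(y-y'')-\tfrac12(y'-y'')^2.
\end{equation}
Call $F$ \emph{admissible} if it is a finite sum
$\sum_l\theta_l\phi_l(\zeta)\phi_l'(\zeta')\phi_l''(\zeta'')$ with $\sum_l|\theta_l|\le1$ and real
measurable factors bounded by one. An \emph{envelope} of $F$ is a measurable function $\Phi$ with
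values in $[0,1]$ and $|F(\zeta,\zeta',\zeta'')|\le\Phi(\zeta)+\Phi(\zeta')+\Phi(\zeta'')$. One may
always take $\Phi\equiv1$. Given $\Phi$, put
\[H_t=\Phi(Z_t)+\sum_{j=1}^nw_{tj}\Phi(Z_j).\]

\begin{Lemma}\label{delete}
Let $F$ be admissible with envelope $\Phi$. The following bounds hold for all values of the data.
\begin{enumerate}
\item[(i)] $\sum_{t\in S}w^S_{tj}\le C$. Consequently
$\sum_t(\sum_jw_{tj}|x_j|)^p\le C\sum_j|x_j|^p$ for $p\ge1$ and real $x_j$.
\item[(ii)] For $t\in S'\subset S$ we have $|\Gamma_t^S|\le C$ and
$|\Gamma^S_t-\Gamma^{S'}_t|\le C\sum_{j\in S\setminus S'}w^S_{tj}$.
\item[(iii)] We have $|\Gamma_t|\le CH_t$. For $R\subset[n]$ and $t\notin R$,
\[|\Gamma_t-\Gamma_t^{[n]\setminus R}|\le C|R|\sum_{j\in R}w_{tj}(H_t+H_j).\]
\end{enumerate}
\end{Lemma}

\begin{proof}
If $\X_t\in Q$, then $w^S_{tj}\le2/(\kappa\,\#\{i\in S:\X_i\in Q\})$. For fixed $j$ at most $|\cN|$
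cells contribute to the sum over $t$. Together with Jensen's inequality this gives (i).

Extend the weights for $S'$ by zero, and put $\vartheta=\sum_{j\in S\setminus S'}w^S_{tj}$. The
denominators of $\tilde w^S_{tj}$ and $\tilde w^{S'}_{tj}$ differ by at most
$\sum_{i\in S\setminus S'}|K_{ti}|$. Therefore
\[|\tilde w^S_{tj}-\tilde w^{S'}_{tj}|\le\lambda^{-2}u_j,\qquad
u_j=\vartheta w^{S'}_{tj}+w^S_{tj}I\{j\notin S'\},\qquad\sum_ju_j=2\vartheta,\]
and so
\[|\Gamma^S_t-\Gamma^{S'}_t|\le\lambda^{-3}\sum_{i,j\in S}
\big(u_iw^S_{tj}+w^{S'}_{ti}u_j\big)|F(Z_t,Z_i,Z_j)|.\]
The bound $|F|\le1$ gives (ii). For (iii) take $S=[n]$ and $S'=[n]\setminus R$, insert the envelope,
and use $w^{S'}_{tj}\le(1+|R|/\kappa)w_{tj}$. The right-hand side is then at most
$C|R|\vartheta H_t+C\sum_{j\in R}w_{tj}\Phi(Z_j)$. The bounds on $|\Gamma^S_t|$ and $|\Gamma_t|$
are immediate from the definition.
\end{proof}

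Fix $\ep\in(0,1)$ and put $L=\lceil n^\ep\rceil$. Call $S\subset[n]$ \emph{separated} if its maximal
intervals have mutual distances at least $L$. For such a set let $P^*$ be the law of
$(Z_t)_{t\in S}$ under which the data in these intervals are independent, each stretch keeping its
original law. Strong mixing does not make $P$ and $P^*$ close in total variation, but the moments
that we need are close.

\begin{Lemma}\label{decouple}
If $S$ is separated, $p\le4$, $t_1,\dots,t_p\in S$ and $F_1,\dots,F_p$ are admissible, then
\[\Big|E\prod_{l=1}^p\Gamma^S_{t_l}[F_l]-E^*\prod_{l=1}^p\Gamma^S_{t_l}[F_l]\Big|\le Cn^{-a}.\]
\end{Lemma}

\begin{proof}
The function $g(u,v)=\max\{u,\lambda v,\lambda\kappa\}^{-2}$ is bounded and Lipschitz on $\R^2$, and
\[\Gamma^S_t[F]=\om_n(\X_t)\,g\Big(\sum_{i\in S}K_{ti},\sum_{i\in S}|K_{ti}|\Big)
\sum_{i,j\in S}K_{ti}K_{tj}F(Z_t,Z_i,Z_j).\]
Let $\delta=n^{-a-3}$. Since $c_n$ and $1/h$ grow at most polynomially, $\bm J_n$ can be partitioned
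into at most $n^C$ cubes of side at most $\delta h$. On the event that $\X_t$ lies in the cube with
center $\x$, replace every $K_{tj}$ by $K((\x-\X_j)/h)$. This changes $\Gamma_t^S[F]$ by at most
$Cn^3\delta$.

Next extend the restriction of $g$ to $[-n,n]^2$, by reflection, to a Lipschitz function with period
$4n$ in each variable. Its Fej\'er mean of order $\lceil(n/\delta)^2\rceil$ approximates it within
$C\delta$. This mean is a sum of at most $n^C$ complex exponentials with bounded coefficients, and
an exponential of a sum over $i\in S$ is a product over $i\in S$.

Thus, up to a uniform error $Cn^{-a}$, $\Gamma^S_t[F]$ is a linear combination of products
$\prod_{j\in S}f_j(Z_j)$ with $|f_j|\le1$, and the moduli of its deterministic coefficients sum to
at most $n^C$. The same is then true of a product of $p$ such bounded variables. For each of the
products $\prod_jf_j(Z_j)$, repeated use of the covariance inequality shows that $E$ and $E^*$
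differ by at most $16n\alpha(L)$. By \textbf{(G)}, $n^{C+1}\alpha(L)=O(n^{-a})$.
\end{proof}

Now fix an admissible $F$ with envelope $\Phi$, and a measurable partition $\cA$ of the state space
of $Z_t$ with $|\cA|\le n^{6e}$. A \emph{pair} $\cJ=(J,J')$ consists of two disjoint intervals in
$[n]$ of equal length. To \emph{cut} a pair means to divide $J$ into subintervals, to divide $J'$ in
the same way, and to match corresponding parts. Put $H(\cJ)=\max_{t\in J\cup J'}H_t$ and
\[D_A(\cJ)=\sum_{t\in J}\Gamma_tI_A(Z_t)-\sum_{t\in J'}\Gamma_tI_A(Z_t),\qquad A\in\cA.\]
For random vectors $D=(D_A)_{A\in\cA}$ we use the norm $\|D\|_p=(\sum_AE|D_A|^p)^{1/p}$. The next
lemma is the symmetrization step.

\begin{Lemma}\label{swap}
If $\cJ$ is cut into $M\le L$ pairs $\cJ_1,\dots,\cJ_M$, then for $p\in\{2,4\}$
\[\|D(\cJ)\|_p\le2\Big(\sum_{k=1}^M\|D(\cJ_k)\|_p^2\Big)^{1/2}
+CL^4\big(E[H(\cJ)^p]\big)^{1/p}+Cn^{-a}.\]
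\end{Lemma}

\begin{proof}
If $|J|<L$, then $\sum_A|D_A(\cJ)|\le CLH(\cJ)$ and the claim follows. Otherwise let $R$ consist of
the first $L$ and the last $L$ points of each of the $2M$ subintervals, or of all its points if it
has at most $2L$. Then $|R|\le4L^2$, and $S=[n]\setminus R$ is separated. Define $D^S(\cJ_k)$ like
$D(\cJ_k)$, but with $\Gamma_t^S$ in place of $\Gamma_t$ and with sums restricted to $t\in S$. By
Lemma \ref{delete}(i) and (iii),
\begin{equation}\label{trim}
\sum_k\sum_A|D_A(\cJ_k)-D^S_A(\cJ_k)|\le C|R|^2H(\cJ)\le CL^4H(\cJ).
\end{equation}

What remains of $\cJ_k$ is either empty or consists of two maximal intervals of $S$ of equal length.
By stationarity, interchanging the data in these two intervals preserves $P^*$. The interchange does
not alter the collection of observations, so it merely permutes the values $\Gamma^S_tI_A(Z_t)$ in
the same way. It therefore changes the sign of $D^S(\cJ_k)$ and leaves $D^S(\cJ_l)$, $l\ne k$,
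unchanged. Hence
\[\sum_AE^*\Big(\sum_k\epsilon_kD^S_A(\cJ_k)\Big)^p\]
has the same value for all signs $\epsilon_k=\pm1$. We have
$\Gamma^S_t[F]I_A(Z_t)=\Gamma^S_t[I_A(\zeta)F]$, so this expression is a signed sum of at most
$|\cA|n^p$ expectations covered by Lemma \ref{decouple}. Since $p$ is even, that lemma and
\eqref{trim} give, for every choice of signs,
\[\|D(\cJ)\|_p\le\Big\|\sum_k\epsilon_kD(\cJ_k)\Big\|_p
+CL^4\big(E[H(\cJ)^p]\big)^{1/p}+Cn^{-a}.\]
The average of $\|\sum_k\epsilon_kD(\cJ_k)\|_p^p$ over all signs is at most
$3\sum_AE(\sum_kD_A(\cJ_k)^2)^{p/2}$. By Minkowski's inequality this is at most
$3(\sum_k\|D(\cJ_k)\|_p^2)^{p/2}$.
\end{proof}

\begin{Lemma}\label{moments}
Let $\cJ=(J,J')$ be a pair.
\begin{enumerate}
\item[(i)] $\|D(\cJ)\|_2^2\le CL^8\sum_{t\in J\cup J'}E[H_t^2]+Cn^{-a}$.
\item[(ii)] Let $\ep=1/200$, $B=L^{10}$, $\pi_A=P(Z_1\in A)$ and $\pi=\max_A\pi_A$. For all integers
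$1\le r\le L$,
\begin{align*}
\|D(\cJ)\|_2^2&\le Cr\sum_{t\in J\cup J'}E[\Gamma_t^2]+C(|J|+B)\,|\cA|\,(r^{-a}+L^{-2}),\\
\|D(\cJ)\|_4^2&\le C(|J|+B)(\pi^{1/4}+L^{-2}).
\end{align*}
\end{enumerate}
\end{Lemma}

\begin{proof}
For $k\ge0$ cut $\cJ$, starting from the left, into pairs of length $L^k$, the last one possibly
shorter. Call these the pairs of level $k$, and let $u_k^2$ be the sum of $\|D(\cdot)\|_p^2$ over
them. Level $\lceil1/\ep\rceil$ consists of $\cJ$ alone. Lemma \ref{swap} gives
\begin{equation}\label{recursion}
u_k\le2u_{k-1}+CL^4\Big(\sum_{\cJ'\text{ of level }k}\big(E[H(\cJ')^p]\big)^{2/p}\Big)^{1/2}
+Cn^{-a}.
\end{equation}
For $p=2$, both the sum in \eqref{recursion} and $u_0^2$ are at most
$C\sum_{t\in J\cup J'}E[H_t^2]$. The number of levels does not depend on $n$, so (i) follows.

For (ii) take $\Phi\equiv1$. Each level $k\ge10$ has at most $1+|J|/B$ pairs, so
\[\|D(\cJ)\|_p^2\le Cu_{10}^2+C(1+|J|/B)L^8.\]
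As $L^8=BL^{-2}$, it suffices to show for pairs with $|J|\le B$ that
\begin{equation}\label{bottom}
\begin{split}
\|D(\cJ)\|_2^2&\le Cr\sum_{t\in J\cup J'}E[\Gamma_t^2]+C|\cA|(Br^{-a}+L^8),\\
\|D(\cJ)\|_4^2&\le C(B\pi^{1/4}+L^8).
\end{split}
\end{equation}
This is trivial if $|J|\le2L$. Otherwise write $J'=J+\ell$, remove $L$ points from both ends of $J$
to obtain $J^\circ$, and put
\[O=[n]\setminus(J\cup J'),\qquad S=O\cup J^\circ\cup(J^\circ+\ell).\]
The set $S$ is separated. For $t\in J^\circ$ define
$\Delta_{t,A}=\Gamma^S_tI_A(Z_t)-\Gamma^S_{t+\ell}I_A(Z_{t+\ell})$. Lemma \ref{delete}(i) and (ii)
give $\sum_{t\in S}|\Gamma_t-\Gamma^S_t|\le CL$. With Lemma \ref{decouple} we get
\begin{equation}\label{reduce}
\begin{split}
\|D(\cJ)\|_p&\le\Big(\sum_AE^*\Big(\sum_{t\in J^\circ}\Delta_{t,A}\Big)^p\Big)^{1/p}+CL,\\
\sum_A\sum_{t\in J^\circ}E^*[\Delta_{t,A}^2]&\le C\sum_{t\in J\cup J'}E[\Gamma_t^2]+CL.
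\end{split}
\end{equation}

\emph{Step 1: the weight between two given time points.} The set $O$ contains an interval of length
$n'\ge n/4$. Let $N_Q$ be the number of covariates from this interval in the cell $Q$, and put
$\gamma_Q=1/(1+N_Q)$. For distinct $t,j\in S\setminus O$,
\[w^S_{tj}\le C\sum_{\nu\in\cN}\sum_Q\gamma_QI_Q(\X_t)I_{Q_\nu}(\X_j).\]
Under $P^*$, condition on the data in $O$. This fixes the $\gamma_Q$ and does not affect the law of
the other data. With independent random signs $\epsilon_Q$,
\[\sum_Q\gamma_Q\Cov^*\big(I_Q(\X_t),I_{Q_\nu}(\X_j)\big)
=E_\epsilon\Cov^*\Big(\sum_Q\epsilon_Q\gamma_QI_Q(\X_t),\sum_Q\epsilon_QI_{Q_\nu}(\X_j)\Big).\]
Both sums on the right are bounded by one. The expression is thus at most $16\alpha(|t-j|)$, and it
is zero if $t$ and $j$ lie in different intervals of $S$. Let $\mu$ be the law of $\X_1$. From
$n'\mu(Q)\le N_Q+|N_Q-EN_Q|$ and $\Var(N_Q)\le Cn$ we obtain $\mu(Q)E^*[\gamma_Q]\le Cn^{-1/2}$ for
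all $Q$. Since $\sum_Q\mu(Q_\nu)=1$, it follows that
\begin{equation}\label{weight}
E^*[w^S_{tj}]\le C\big(\alpha(|t-j|)+n^{-1/2}\big).
\end{equation}

\emph{Step 2: products with an isolated index.} Let $p\in\{2,4\}$, let $t_1\le\dots\le t_p$ belong
to $J^\circ$, and put $k=\max(t_2-t_1,t_p-t_{p-1})$. We claim that
\begin{equation}\label{isolated}
\Big|E^*\prod_{l=1}^p\Delta_{t_l,A}\Big|\le C\big((1+k)^{-a}+Bn^{-1/2}\big).
\end{equation}
We may assume $k\ge1$. Put $q=\lfloor k/3\rfloor$. For $t\in S\setminus O$ let $S(t)$ consist of $O$
and of those $j$ in the same interval of $S$ as $t$ for which $|j-t|\le q$. Define
\[\Delta'_{t,A}=\Gamma_t^{S(t)}I_A(Z_t)-\Gamma_{t+\ell}^{S(t+\ell)}I_A(Z_{t+\ell}).\]
By Lemma \ref{delete}(ii) and \eqref{weight},
\[E^*|\Delta_{t,A}-\Delta'_{t,A}|\le C\Big(\sum_{i>q}\alpha(i)+Bn^{-1/2}\Big).\]
Given the data in $O$, the two terms of $\Delta'_{t,A}$ have the same law, so $\Delta'_{t,A}$ is
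conditionally centered. It is then a bounded function of the variables $(Z_j,Z_{j+\ell})$ with
$j\in J^\circ$ and $|j-t|\le q$. Under $P^*$ the sequence $(Z_j,Z_{j+\ell})_{j\in J^\circ}$ has
mixing coefficients at most $2\alpha(\cdot)$. Splitting off the first or the last factor gives
$|E^*\prod_l\Delta'_{t_l,A}|\le C\alpha(k-2q)$. This proves \eqref{isolated}.

\emph{Step 3: summation.} For $p=2$ use $2|xy|\le x^2+y^2$ when $t_2-t_1\le r$, and \eqref{isolated}
with exponent $a+1$ otherwise. This gives
\[\sum_AE^*\Big(\sum_t\Delta_{t,A}\Big)^2
\le(2r+1)\sum_A\sum_tE^*[\Delta_{t,A}^2]+C|\cA|(Br^{-a}+B^3n^{-1/2}).\]
Since $B^3n^{-1/2}\le C$, the first bound in \eqref{bottom} follows from \eqref{reduce}.

For $p=4$ note that $|\Delta_{t,A}|\le C(I_A(Z_t)+I_A(Z_{t+\ell}))$. There are at most $B(L+1)^3$
ordered quadruples with $t_4-t_1\le L$, and each contributes at most $C\pi_A$. Any other quadruple
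contributes at most $C(\pi_A^2+\alpha(L))$, and it also satisfies \eqref{isolated} with $a=12$.
Bounding minima by geometric means, its contribution is at most
\[C\big(\pi_A^{3/2}(1+k)^{-3}+\pi_AB^{1/2}n^{-1/4}+\alpha(L)\big).\]
At most $B^2(2k+1)$ ordered quadruples have a given value of $k$. Therefore
\[\sum_AE^*\Big(\sum_t\Delta_{t,A}\Big)^4
\le C\big(BL^3+B^2\pi^{1/2}+B^{9/2}n^{-1/4}+|\cA|B^4\alpha(L)\big).\]
The last two terms are bounded, because $B\le Cn^{1/20}$. This gives the second bound in
\eqref{bottom}.
\end{proof}

We now turn these moment bounds into a maximal inequality. Define
\begin{align*}
\cM_n[F]&=\frac1{\sqrt n}\max_{0\le k\le n}\sup_{\bu\in[0,1]^e}
\Big|\sum_{t=1}^n\Big(I\{t\le k\}-\frac kn\Big)\Gamma_t[F]\,I\{\V_t\le\bu\}\Big|,\\
\rho_n[F]&=\Big(\frac1n\sum_{t=1}^nE\big[\Gamma_t[F]^2\big]\Big)^{1/2}.
\end{align*}
For a function $g$ of $\zeta$ write $|g|_p=(E|g(Z_1)|^p)^{1/p}$.

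\begin{Lemma}\label{maximal}
Let $\beta=1/(1600e+1800)$ and $\eta\in(0,1)$. For every admissible $F$ with envelope $\Phi$,
\[\text{(i)}\ \ E\cM_n[F]\le C(\rho_n[F]+n^{-\beta})^{1-\eta},\qquad
\text{(ii)}\ \ E\cM_n[F]\le C(|\Phi|_2^{1-\eta}+n^{-2}).\]
\end{Lemma}

\begin{proof}
Write $\rho=\rho_n[F]$. Choose integers $m_0,m_1$ with $n\le2^{m_0}<2n$ and $n^5\le2^{m_1}<2n^5$.
Consider the event that, for some $i\le e$ and some $|t-t'|\ge L$, the coordinates $V_{ti}$ and
$V_{t'i}$ lie in the same dyadic interval of length $2^{-m_1}$. Its probability is at most
$en^2(2^{-m_1}+2^{m_1}\alpha(L))\le Cn^{-3}$. Outside this event, rounding $\bu$ down to the grid
$2^{-m_1}\Z^e$ changes at most $eL$ indicators. Restricting $\bu$ to the grid therefore changes
$E\cM_n[F]$ by at most
\begin{equation}\label{round}
CLn^{-1/2}E\max_t|\Gamma_t|+Cn^{-2}\le CL\min(n^{-1/2},\rho)+Cn^{-2}.
\end{equation}

Let $\bj=(j_0,\dots,j_e)$ with $0\le j_0\le m_0$ and $0\le j_i\le m_1$ for $i\ge1$, and put
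$|\bj|=\max_{0\le i\le e}j_i$. Divide $[n]$ into consecutive intervals $J$ of length $2^{m_0-j_0}$,
the last one possibly shorter. Let $\cA$ be the partition according to the dyadic box with sides
$2^{-j_1},\dots,2^{-j_e}$ that contains $\bm v$. Put
\[W_A(J)=\sum_{t\in J}\Gamma_tI_A(Z_t)-\frac{|J|}n\sum_{t=1}^n\Gamma_tI_A(Z_t),\qquad
M_{\bj}=n^{-1/2}\max_{J,A}|W_A(J)|.\]
Binary expansion of $k$ and of the coordinates of $\bu$ shows that the supremum over the grid is at
most $\sum_{\bj}M_{\bj}$. There are at most $C(\log n)^{e+1}$ indices $\bj$.

Let $\oplus$ denote addition modulo $n$. Then
\[W_A(J)=\frac1n\sum_{\ell=0}^{n-1}\sum_{t\in J}
\big(\Gamma_tI_A(Z_t)-\Gamma_{t\oplus\ell}I_A(Z_{t\oplus\ell})\big).\]
Split $J$ at the point where the shift wraps around. In each part, cancel the overlap with its
translate. The inner sum becomes a sum of at most two terms $D_A(\cJ)$, whose pairs have length at
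most $|J|$ and lie in $J\cup(J\oplus\ell)$. For fixed $\ell$ the sets $J\oplus\ell$ again partition
$[n]$. We can thus bound $E[M_{\bj}^p]\le n^{-p/2}\sum_J\|W(J)\|_p^p$ by Jensen's inequality and
Lemma \ref{moments}.

To prove (i) take $\ep=1/200$. We have $|\cA|\le2^{e|\bj|}$, $\pi\le\min_{i\ge1}2^{-j_i}$ and
$B^2/n\le CL^{-4}$. Lemma \ref{moments}(ii) yields
\begin{align}
E[M_{\bj}^2]&\le Cr\rho^2+C2^{(e+1)|\bj|}(r^{-a}+L^{-2}),\label{coarse}\\
E[M_{\bj}^4]&\le C(2^{-j_0}+B^2/n)(\pi^{1/2}+L^{-4})\le C(2^{-|\bj|/2}+L^{-4}).\label{fine}
\end{align}
Put $x=\min(1,\rho+n^{-\beta})$. Then $\rho\le Cx$ and $L^{-2}\le x^{16e+18}$. For
$2^{|\bj|}\le x^{-16}$ use \eqref{coarse} with $r=\lceil x^{-\eta}\rceil\le L$ and
$a=(16e+18)/\eta$. It gives $EM_{\bj}\le Cx^{1-\eta/2}$. There are at most $C(1+\log(1/x))^{e+1}$
such indices, so together they contribute at most $Cx^{1-\eta}$. By \eqref{fine} the other indices
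contribute at most
\[Cx\sum_{\bj}2^{-|\bj|/16}+C(\log n)^{e+1}L^{-1}\le Cx.\]
The error \eqref{round} is also at most $Cx$. This proves (i).

For (ii), Lemma \ref{delete} gives $\rho^2\le Cn^{-1}\sum_tE[H_t^2]\le C|\Phi|_2^2$. If
$|\Phi|_2\ge n^{-\beta}$, the claim follows from (i). Otherwise take $\ep=\beta\eta/5$. Lemma
\ref{moments}(i) and \eqref{round} then give
\[E\cM_n[F]\le C(\log n)^{e+1}L^4|\Phi|_2+Cn^{-2}\le Cn^{\beta\eta}|\Phi|_2+Cn^{-2}
\le C(|\Phi|_2^{1-\eta}+n^{-2}).\qedhere\]
\end{proof}

From now on fix $\eta\in(0,1)$ so small that $\gamma:=b(1-\eta)/2-1>0$.

\begin{Lemma}\label{oracle}
For every measurable $g$ with $|g|_b<\infty$,
\[E\max_{k\le n}\sup_{\bu}\Big|\frac1{\sqrt n}\sum_{t=1}^k
\big(g(Z_t)I\{\V_t\le\bu\}-E[g(Z_1)I\{\V_1\le\bu\}]\big)\Big|\le C|g|_b.\]
\end{Lemma}

\begin{proof}
In the preceding lemmas, the covariate in the weights and in $\om_n$ may be any $\R^d$-valued
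function of $Z_t$. In this proof take it to be zero. Then $\Gamma_t[g]=g(Z_t)$ for a function $g$
of the first argument.

Let $|g|_b=1$ and $k_n=\lceil\log_2n\rceil$. Put $g_0=gI\{|g|\le1\}$ and
$g_i=gI\{2^{i-1}<|g|\le2^i\}$ for $i\ge1$. The function $2^{-i}g_i$ is admissible. For $i\ge1$ it
has the envelope $I\{|g|>2^{i-1}\}$, whose $L^2$ norm is at most $C2^{-ib/2}$. Lemma
\ref{maximal}(ii) gives $E\cM_n[g_i]\le C(2^{-\gamma i}+2^in^{-2})$ for all $i\ge0$. Sum over
$i\le k_n$. The rest of $g$ contributes at most $\sqrt n\,E[|g|I\{|g|>n\}]\le1$. Hence
$E\cM_n[g]\le C$.

It remains to treat $k=n$. Let $\bar g_n(\bu)=n^{-1}\sum_{t\le n}g(Z_t)I\{\V_t\le\bu\}$. Then
$\sup_{\bu}|\bar g_n-\bar g_{2n}|\le(2/n)^{1/2}\cM_{2n}[g]$. Telescope along $n,2n,4n,\dots$, and
use the ergodic theorem for rational $\bu$ together with right continuity. This gives
$E\sup_{\bu}|\bar g_n-E\bar g_n|\le Cn^{-1/2}$.
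\end{proof}

So far the bandwidth has entered only through a polynomial bound on $1/h$. The last lemma uses
\textbf{(B)} in full. It covers two cases. In the stationary case $\bar P$ denotes the law of $Z_1$.
Under \textbf{(A)} we put $Z_t=(Y_{n,t},\X_{n,t})$ and $\bar P=s_0P_1+(1-s_0)P_2$. In both cases the
average $\bar P_n$ of the laws of $Z_1,\dots,Z_n$ tends to $\bar P$ in total variation. Define
\[\bar F(\zeta)=\iint F(\zeta,\zeta',\zeta'')\,\bar P(d\zeta'|\x)\,\bar P(d\zeta''|\x),\qquad
\psi_k=\psi\,I\{\max(y^2,y'^2,y''^2)\le2^k\},\]
where $\bar P(\cdot|\x)$ is the conditional law given the covariate. Expanding \eqref{psi} shows
that $\psi_k/(6\cdot2^k)$ is admissible. In the stationary case $\bar\psi(Z_t)=\xi_t$.

\begin{Lemma}\label{consistent}
\begin{enumerate}
\item[(i)] $\rho_n[F-\bar F]\to0$ for every fixed admissible $F$.
\item[(ii)] As $k\to\infty$, $\bar\psi_k\to\bar\psi$ in $L^b(\bar P)$ and
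$\limsup_n\rho_n[\psi-\bar\psi_k]\to0$.
\end{enumerate}
\end{Lemma}

\begin{proof}
(i) Since $F$ is a finite sum of products of bounded functions, it suffices to show that
\[\frac1n\sum_tE\Big|\sum_j\tilde w_{tj}\big(\phi(Z_j)-\varphi(\X_t)\big)\Big|\to0,\]
where $|\phi|\le1$ and $\varphi(\x)=\int\phi\,d\bar P(\cdot|\x)$. Write the difference as
$\chi_j+(\varphi(\X_j)-\varphi(\X_t))$ with $\chi_j=\phi(Z_j)-\varphi(\X_j)$.

Let $\varphi'$ be bounded and uniformly continuous. By Lemma \ref{delete}(i), the second part
contributes at most
\[C\int|\varphi-\varphi'|\,d\bar P_n+C\sup_{|\x-\x'|\le Ch}|\varphi'(\x)-\varphi'(\x')|.\]
Such functions $\varphi'$ are dense in $L^1$, and $h\to0$. Hence this contribution tends to zero.

For the first part fix $u>0$ and $\delta\in(0,1)$. The indices with $|\X_t|>u$ contribute at most
$C\bar P_n(|\x|>u)$. Take a grid of cubes $Q'$ of side $\delta h$, and in $K_{tj}$ replace $\X_j$ by
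the center of its cube. For $\X_t$ in the cell $Q$ this gives
\[\Big|\sum_j\tilde w_{tj}\chi_j\Big|\le\frac C{\#\{i:\X_i\in Q\}}\sum_{Q'}
\Big(\Big|\sum_j\chi_jI_{Q'}(\X_j)\Big|+\delta\sum_jI_{Q'}(\X_j)\Big),\]
where $Q'$ runs over the cubes within distance $Ch$ of $Q$. Each $Q'$ occurs for a bounded number of
cells. The indices with $|\X_t|\le u$ therefore contribute at most
\[C\delta+\frac Cn\sum_{Q'}E|\Xi_{Q'}|,\qquad\Xi_{Q'}=\sum_j\chi_jI_{Q'}(\X_j),\]
where the sum has $O(h^{-d})$ terms for fixed $u$ and $\delta$. Under $\bar P$ the function
$(\phi-\varphi)I_{Q'}$ has mean zero. Hence
$n^{-1}\sum_{Q'}|E\Xi_{Q'}|\le C\|\bar P_n-\bar P\|_{TV}\to0$. With independent random signs, the
covariance inequality gives
\[\sum_{Q'}\Var(\Xi_{Q'})
=E_\epsilon\Var\Big(\sum_j\chi_j\sum_{Q'}\epsilon_{Q'}I_{Q'}(\X_j)\Big)\le Cn.\]
By the Cauchy--Schwarz inequality,
$n^{-1}\sum_{Q'}E|\Xi_{Q'}-E\Xi_{Q'}|=O((nh^d)^{-1/2})\to0$. Now let $\delta\to0$ and $u\to\infty$.

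(ii) Put $r_k(\zeta)=6y^2I\{y^2>2^k\}$. Then
$|\psi-\psi_k|\le r_k(\zeta)+r_k(\zeta')+r_k(\zeta'')$. Since $\int|y|^{2b}d\bar P<\infty$, the
conditional Jensen inequality gives the first claim. By Lemma \ref{delete}(i),
$\rho_n[\psi-\psi_k]^2\le C\int r_k^2\,d\bar P_n\le C2^{-k(b-2)}$. The second claim now follows
from (i).
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
(i) Let $k_n=\lceil\log_2n\rceil$. By \textbf{(K)} and \textbf{(M)}, the probability of
$\Omega_n\cap\{\max_{t\le n}Y_t^2\le n\}$ tends to one. On this event, for fixed $k$ and large $n$,
\eqref{psi} gives
\[\om_n(\X_t)\hat\xi_t-\xi_t=\Gamma_t[\psi_k-\bar\psi_k]
+\sum_{i=k+1}^{k_n}\Gamma_t[\psi_i-\psi_{i-1}]+(\om_n\bar\psi_k-\bar\psi)(Z_t).\]
We bound the supremum defining $\cM_n$ for each of the three terms.

For the first term, $E\cM_n[\psi_k-\bar\psi_k]\to0$ by Lemmas \ref{maximal}(i) and
\ref{consistent}(i).

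For the second, $(\psi_i-\psi_{i-1})/(12\cdot2^i)$ is admissible with envelope $I\{y^2>2^{i-1}\}$,
whose $L^2$ norm is at most $C2^{-ib/2}$. Lemma \ref{maximal}(ii) gives
\[\sum_{i=k+1}^{k_n}E\cM_n[\psi_i-\psi_{i-1}]\le C\sum_{i=k+1}^{k_n}(2^{-\gamma i}+2^in^{-2})
\le C(2^{-\gamma k}+n^{-1}).\]

By Lemma \ref{oracle}, the third term contributes at most $C|\om_n\bar\psi_k-\bar\psi|_b$ in
expectation. This tends to $C|\bar\psi_k-\bar\psi|_b$ as $n\to\infty$.

Let first $n\to\infty$ and then $k\to\infty$. By Lemma \ref{consistent}(ii) we obtain
\[\sup_{s,\z}\Big|\frac1{\sqrt n}\sum_{t=1}^n\Big(I\{t\le ns\}-\frac{\lfloor ns\rfloor}n\Big)
\big(\om_n(\X_t)\hat\xi_t-\xi_t\big)I\{\Lambda(\X_t)\le\z\}\Big|=o_P(1).\]
Lemma \ref{consistent}(ii) also implies
\begin{equation}\label{L2}
\frac1n\sum_{t=1}^n\big(\om_n(\X_t)\hat\xi_t-\xi_t\big)^2=o_P(1).
\end{equation}
Replacing $\lfloor ns\rfloor/n$ by $s$ thus causes an error $o_P(n^{-1/2})$, and (i) is proved.

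(ii) By \textbf{($\bm\xi$)}, each finite linear combination of values of $T_n$ is a sum of
martingale differences. The sum of their conditional variances converges to the asserted variance by
the ergodic theorem. The Lindeberg condition follows from stationarity and $E[\xi_1^2]<\infty$. The
martingale central limit theorem \citep[Corollary 3.1]{HH} gives convergence of the
finite-dimensional distributions.

For tightness we use Theorem 1 of \citet{Buecher}: the sequential empirical process of a stationary
sequence of random vectors with uniform marginals converges weakly to a tight Gaussian process if
$\alpha(k)=O(k^{-a})$ for some $a>1$. After a distributional transform, it shows that the sequential
empirical process of $(\Lambda(\X_t),\xi_t)$ is asymptotically tight. Let $g$ be a finite linear
combination of indicators of intervals $(-\infty,x]$. The centered version of $T_n$ with marks
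$g(\xi_t)$ is a linear combination of sections of that process, so it is asymptotically tight. By
Lemma \ref{oracle}, its expected uniform distance from $T_n$ is at most
$C(E|\xi_1-g(\xi_1)|^b)^{1/b}$, which can be made arbitrarily small. The finite partition criterion
\citep[Theorem 1.5.6]{VW} now shows that $T_n$ is asymptotically tight.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Weak convergence follows from Theorem \ref{main} and the continuous mapping theorem. Consistency of
$\hat\tau_n$ follows from \eqref{L2} and the ergodic theorem. For $e=1$ the limit of
$\tilde T_n/\hat\tau_n$ has the law of $K_0(s,\Sigma(z)/\tau^2)$. The range of $\Sigma/\tau^2$ lies
in $[0,1]$, and it contains $(0,1)$ if $\Lambda(\X_1)$ has no atoms.
\end{proof}

\begin{proof}[Proof of Theorem \ref{sharp}]
In this proof $c$ denotes small positive constants.

(i) Suppose first that $nh^d$ is bounded along a subsequence. Let $\X_t$ be uniform on $[0,1]^d$,
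and let $Y_t$ be standard normal and independent of $\X_t$. Call $t$ isolated if $K_{tj}=K_{jt}=0$
for all $j\ne t$. This has probability at least $(1-Ch^d)^{n-1}\ge2c$ along the subsequence. So with
probability at least $c$ there are at least $cn$ isolated indices. For such an index $\hat\xi_t=0$,
and $Y_t$ affects no other residual. Condition on all covariates and on the responses at the other
indices. The remainder in Theorem \ref{main}(i) at $s=1/2$, $\z=(1,\dots,1)$ is then a constant plus
$(2\sqrt n)^{-1}\sum\pm(Y_t^2-1)$, the sum being over the isolated indices. If there are at least
$cn$ of them, the Berry--Esseen theorem shows that the remainder lies in $[-\delta,\delta]$ with
conditional probability at most $C(\delta+n^{-1/2})$. Hence it is not $o_P(1)$.

Suppose next that $h$ is bounded away from zero along a subsequence. Choose $\x_1$ with positive
coordinates so small that $K(-\x_1/h)\ge\kappa/2$ along it. Let $\X_t$ be uniform on
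$\{\bm0,\x_1\}$, and let $Y_t=I\{\X_t=\x_1\}\ep_t$ with independent random signs $\ep_t$. Then
$T_n\equiv0$, whereas
\[\tilde T_n(1/2,\bm0)=\big(\hat m_n^2(\bm0)-\hat\si_n^2(\bm0)\big)\,\frac1{\sqrt n}
\sum_{t=1}^n\big(I\{t\le n/2\}-\tfrac12\big)I\{\X_t=\bm0\}.\]
The first factor is at most $-1/4$ with probability tending to one. The second has a nondegenerate
normal limit.

(ii) If $\X_t\le\z_0$, then $Y_t=0$ and $\hat\xi_t=2\hat m_n^2(\X_t)-\sum_jw_{tj}Y_j^2$. Place the
grid so that the hyperplane $\{x_1=1/2\}$ bisects a layer of cells. The number of these cells
inside $[0,1]^d$ is of exact order $h^{1-d}$. Call such a cell $Q$ good if each of its halves
contains at least $cnh^d$ covariates and $\bigcup_{\nu\in\cN}Q_\nu$ contains at most $Cnh^d$. For
suitable constants, Chebyshev's inequality shows that a cell is good with probability
$1-O(1/(nh^d))$. With probability tending to one, at least half of the cells are therefore good. If
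$\X_t$ lies in a good cell, then $\sum_jw_{tj}Y_j^2\ge c$. Thus, with probability tending to one,
\[\sum_{t:\,\X_t\le\z_0}\sum_jw_{tj}Y_j^2\ge cnh.\]
On the other hand, for $\X_t\le\z_0$ we have $\hat m_n(\X_t)=0$ unless $\X_t$ lies in one of the
$O(h^{1-d})$ cells within distance $Ch$ of the hyperplane. For $\X_t\in Q$, the conditional
expectation of $\hat m_n^2(\X_t)$ given all covariates is at most
$C\max_jw_{tj}\le C/\#\{i:\X_i\in Q\}$. Hence
$\sum_{t:\X_t\le\z_0}\hat m_n^2(\X_t)=O_P(h^{1-d})=o_P(nh)$. It follows that
$\hat T_n(1,\z_0)\le-c\sqrt n\,h$ with probability tending to one. Finally $nh^2\to\infty$, by
assumption if $d=1$ and by \textbf{(B)} if $d\ge2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{alt}]
By \eqref{psi} and Lemma \ref{consistent}(ii), $\hat\tau_n=O_P(1)$. The same lemma allows us to
replace $\om_n(\X_{n,t})\hat\xi_t$ in $n^{-1/2}\tilde T_n(s_0,\z)$ by the bounded variable
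$\bar\psi_k(Z_t)$, with an error that vanishes in probability as $n\to\infty$ and then
$k\to\infty$. Averages of bounded functions over either regime have variance $O(1/n)$, and their
means converge by \textbf{(A)}. Since $\bar\psi_k\to\bar\psi$ in $L^1(\bar P)$, we obtain
\[n^{-1/2}\tilde T_n(s_0,\z)\overset P\longrightarrow
s_0\int_{\{\Lambda\le\z\}}\bar\psi\,dP_1-s_0\int_{\{\Lambda\le\z\}}\bar\psi\,d\bar P.\]
Here $\bar\psi=(y-m)^2-p\si_{(1)}^2-(1-p)\si_{(2)}^2$. The second integral vanishes, and the first
term is the asserted limit. If $\Lambda$ is injective, it maps Borel sets to Borel sets by the
Lusin--Souslin theorem. The sets $\{\Lambda\le\z\}$ then generate the Borel $\si$-field of $\R^d$.
They are closed under intersection and increase to $\R^d$, so a nonzero finite signed measure cannot
vanish on all of them.
\end{proof}

\begin{thebibliography}{99}
\small

\bibitem[Bousquet et al.(2020)]{BKZ} Bousquet, O., Klochkov, Y. and Zhivotovskiy, N. (2020). Sharper
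bounds for uniformly stable algorithms. \emph{Proc. 33rd Conference on Learning Theory}, PMLR 125.

\bibitem[Bradley(2005)]{Bradley} Bradley, R. C. (2005). Basic properties of strong mixing
conditions. A survey and some open questions. \emph{Probab. Surv.} 2, 107--144.

\bibitem[B\"ucher(2015)]{Buecher} B\"ucher, A. (2015). A note on weak convergence of the sequential
multivariate empirical process under strong mixing. \emph{J. Theoret. Probab.} 28, 1028--1037.

\bibitem[Cao and Leung(2025)]{CL} Cao, J. and Leung, M. P. (2025). Neighborhood stability in
double/debiased machine learning with dependent data. arXiv:2511.10995.

\bibitem[Chen et al.(2005)]{CCZ} Chen, G., Choi, Y. K. and Zhou, Y. (2005). Nonparametric estimation
of structural change points in volatility models for time series. \emph{J. Econometrics} 126,
79--114.

\bibitem[Chen et al.(2022)]{CSA} Chen, Q., Syrgkanis, V. and Austern, M. (2022). Debiased machine
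learning without sample-splitting for stable estimators. arXiv:2206.01825.

\bibitem[Devroye and Wagner(1980)]{DW} Devroye, L. P. and Wagner, T. J. (1980). Distribution-free
consistency results in nonparametric discrimination and regression function estimation.
\emph{Ann. Statist.} 8, 231--239.

\bibitem[Hall and Heyde(1980)]{HH} Hall, P. and Heyde, C. C. (1980). \emph{Martingale Limit Theory
and Its Application}. Academic Press.

\bibitem[Khmaladze(1993)]{Khm} Khmaladze, E. V. (1993). Goodness of fit problem and scanning
innovation martingales. \emph{Ann. Statist.} 21, 798--829.

\bibitem[Kokoszka and Leipus(1999)]{KL} Kokoszka, P. and Leipus, R. (1999). Testing for parameter
changes in ARCH models. \emph{Lith. Math. J.} 39, 182--195.

\bibitem[Kulperger and Yu(2005)]{KY} Kulperger, R. and Yu, H. (2005). High moment partial sum
processes of residuals in GARCH models and their applications. \emph{Ann. Statist.} 33, 2395--2422.

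\bibitem[Lunde(2019)]{Lunde} Lunde, R. (2019). Sample splitting and weak assumption inference for
time series. arXiv:1902.07425.

\bibitem[Mohr and Neumeyer(2019a)]{MNa} Mohr, M. and Neumeyer, N. (2019a). Consistent nonparametric
change point detection combining CUSUM and marked empirical processes. arXiv:1901.08491.

\bibitem[Mohr and Neumeyer(2019b)]{MNb} Mohr, M. and Neumeyer, N. (2019b). Nonparametric volatility
change detection. arXiv:1906.02996.

\bibitem[Mohr and Selk(2019)]{MS} Mohr, M. and Selk, L. (2019). Estimating change points in
nonparametric time series regression models. arXiv:1909.07178.

\bibitem[Neumeyer and Van Keilegom(2009)]{NVK} Neumeyer, N. and Van Keilegom, I. (2009).
Change-point tests for the error distribution in non-parametric regression. \emph{Scand. J.
Statist.} 36, 518--541.

\bibitem[Roy et al.(2024)]{RPD} Roy, A., Podder, M. and Deb, S. (2024). Nonparametric method of
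structural break detection in stochastic time series regression model. arXiv:2410.15713.

\bibitem[R\"uschendorf(2009)]{Rue} R\"uschendorf, L. (2009). On the distributional transform,
Sklar's theorem, and the empirical copula process. \emph{J. Statist. Plann. Inference} 139,
3921--3927.

\bibitem[Selk and Neumeyer(2013)]{SN} Selk, L. and Neumeyer, N. (2013). Testing for a change of the
innovation distribution in nonparametric autoregression: the sequential empirical process approach.
\emph{Scand. J. Statist.} 40, 770--788.

\bibitem[Shi and Shah(2026)]{ShSh} Shi, J. and Shah, R. D. (2026). Conditional independence testing
in time series. arXiv:2609.20772.

\bibitem[Spiegelman and Sacks(1980)]{SS} Spiegelman, C. and Sacks, J. (1980). Consistent window
estimation in nonparametric regression. \emph{Ann. Statist.} 8, 240--246.

\bibitem[Stone(1977)]{Stone} Stone, C. J. (1977). Consistent nonparametric regression.
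\emph{Ann. Statist.} 5, 595--645.

\bibitem[Stute(1997)]{Stute} Stute, W. (1997). Nonparametric model checks for regression.
\emph{Ann. Statist.} 25, 613--641.

\bibitem[van der Vaart and Wellner(1996)]{VW} van der Vaart, A. W. and Wellner, J. A. (1996).
\emph{Weak Convergence and Empirical Processes}. Springer.

\end{thebibliography}
\end{document}
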